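\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\lmax}{l_{\max}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rema}{\textbf{Remark: }}
\newcommand{\ant}{\textbf{Numerical Application to TSN: }}

\begin{document}
\title{The Price of Clock Drift in Time-Sensitive Networks with Feedback-Free Regulators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regulators restore the arrival curve of a flow at each hop of a time-sensitive network. With ideal clocks, this costs neither rate nor worst-case delay. With drifting clocks, the known remedies either multiply the reserved rate at every hop or have a per-hop delay bound that grows along the path. We determine how much of this cost is unavoidable. Our model has a paced flow of rate $r$, $n$ FIFO elements whose delays vary arbitrarily in $[0,D]$, and clocks whose speeds vary arbitrarily in $[1,\rho]$. It allows every deterministic regulator that receives no feedback from downstream. For per-flow regulators, we prove two laws. If the reserved burst is fixed and the reserved rate is fixed strictly between $\rho^{\ell}r$ and $\rho^{\ell+1}r$, $\ell\ge1$, then the optimal per-hop delay is $\Theta(n^{1/\ell})$. If the reserved rate is $\rho^m r$ and the per-hop delay is $qD$, then the longest feasible path has $\binom{q+m}{m}^{\Theta(1)}$ hops, for $8\le q,m\le 1/(\rho-1)$ and a burst between one packet and $qrD$. In this range, a rate margin and a per-hop delay that are logarithmic in $n$ suffice, an exponential improvement on the known methods. Both laws are attained by simple regulators that use no packet header and have the same parameters at all hops. For regulators that keep the order of an aggregate, as in Asynchronous Traffic Shaping, no such improvement exists. If fan-in is unrestricted and the delay bound does not depend on it, then at rate $\rho^m r$, $m\le n$, the optimal burst is $(n-m)rD$, up to one packet.
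\end{abstract}

\section{Introduction}
Time-sensitive networks, such as those of IEEE TSN and IETF DetNet, promise bounded delay and no congestion loss. Many of them reshape flows at every hop, with per-flow regulators (PFRs)~\cite{book} or interleaved regulators (IRs)~\cite{ubs,theory}. With ideal clocks, reshaping is free: the rate, the burst and the delay budget of a flow are the same at its thousandth hop as at its first. This is what makes such networks scalable.

Thomas and Le Boudec~\cite{tlb} showed that clock drift breaks this property. A regulator that runs slightly slower than its predecessor can build an unbounded backlog. They analyzed two remedies. The \emph{rate and burst cascade} keeps the per-hop delay essentially unchanged, but the reserved rate grows geometrically along the path. The \emph{asynchronous dual arrival-curve method} (ADAM), for PFRs, keeps the reserved rate constant, but its per-hop delay bound grows along the path. Both are ways to configure a token bucket. One may thus hope that a better device, which estimates the drift or writes timestamps in the packets, would make reshaping free again.

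The following situation shows the difficulty. Let the clock of a regulator speed up, while the delay of the element in front of it shrinks at the matching pace. All local timestamps stay the same, so the regulator unknowingly sends too fast. One element with jitter $D$ can hide an advance of about $D$, and $L$ elements can hide about $LD$. Further downstream, the excess must be either stored or forwarded. If it is forwarded, the same event can occur again on top of it.

In this paper, we find the resulting trade-off between rate, delay and path length, over all deterministic regulators without feedback. The flow is paced at rate $r$, the element delays vary arbitrarily in $[0,D]$, and the clock speeds vary arbitrarily in $[1,\rho]$. Our contributions are as follows.

$\bullet$ We introduce \emph{staircase regulators}, which raise their rate in steps as the waiting time or the backlog grows. They need no header, no synchronization and no knowledge of their position.

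$\bullet$ We prove a power law (Theorem~\ref{th:power}). With a fixed burst and a fixed reserved rate $Wr$, where $\rho^\ell<W<\rho^{\ell+1}$ and $\ell\ge1$, the optimal per-hop delay on $n$ hops is $\Theta(n^{1/\ell})$. No choice of $W$ makes it independent of $n$.

$\bullet$ We prove a binomial law (Theorem~\ref{th:binom}). With reserved rate $\rho^mr$ and per-hop delay $qD$, the longest feasible path has $\binom{q+m}{m}^{\Theta(1)}$ hops. This holds for $8\le q,m\le1/(\rho-1)$ and a burst between one packet and $qrD$. The exponent tends to $1$ when $q$ and $m$ are large, of different orders, and small compared with $1/(\rho-1)$. Where the cascade needs $m$ of order $n$, it suffices that $q$ and $m$ be of order $\log n$.

$\bullet$ We prove an additive law for regulators that keep the order of an aggregate (Theorem~\ref{th:add}). If the delay bound is to hold for every fan-in, the best burst at rate $\rho^m r$, $m\le n$, is $(n-m)rD$, up to one packet. IRs with a cascade attain it. PFRs and IRs, which both shape for free with ideal clocks, are thus exponentially far apart under drift.

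Sections~\ref{sec:rel} and~\ref{sec:back} review related work and background. Section~\ref{sec:model} gives the model and Section~\ref{sec:tool} our two main tools. Sections~\ref{sec:pfr} and~\ref{sec:ir} treat per-flow and order-preserving regulators, and Section~\ref{sec:conc} concludes. The proofs are in the Appendix.

\section{Related work}\label{sec:rel}
The closest work is~\cite{tlb}, from which we take the question, the clock bounds and the description of a hop. Its instability results concern token buckets that are not adapted to the drift. Later work bounds the delay and jitter of dampers with nonideal clocks~\cite{damper}, and shows that an IR can be unstable after a non-FIFO system~\cite{irsc}. These studies analyze given mechanisms. We know of no earlier bound on the cost of drift that applies to arbitrary regulators.

Our converse results build on clock synchronization. Hiding a clock shift in message delays is a technique of Lundelius and Lynch~\cite{ll}. Fan and Lynch~\cite{fl} applied it at nested scales to show that the skew between neighbors must grow with the diameter. Lenzen, Locher and Wattenhofer~\cite{llw} proved that the right order is logarithmic. Algorithms in this area compare measured offsets with a ladder of thresholds~\cite{llw,ko}, and so do our regulators. However, they use two-way links, and a node reacts to the neighbors behind it as well as to those ahead. A regulator never learns what happens downstream, and it may stop sending altogether. Gradient TRIX~\cite{trix} forwards pulses in one direction with a min--max rule, under the assumption that delays and clock speeds are static or change slowly. In our setting, their variation is the source of the difficulty.

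Release rates that depend on buffer occupancy are used in rate-jitter control~\cite{mps} and in bittide~\cite{bittide}. In adversarial queueing, logarithmic buffers are optimal for local forwarding on a path~\cite{dobrev,psr}, and Miller, Patt-Shamir and Rosenbaum~\cite{mpr} found a space--bandwidth trade-off with exponents $1/\ell$. That model is synchronous, and its trade-off comes from competition among routes. Ours arises for a single flow.

\section{Reshaping With Ideal and Nonideal Clocks}\label{sec:back}
A flow has the arrival curve $\gamma_{r,b}$ if it carries at most $rt+b$ bits in every interval of duration $t$. A token-bucket PFR releases each packet at the first instant compatible with such a curve. An IR holds several flows in one FIFO queue and applies this test to the head packet only. Suppose that flows enter a FIFO element with delay bound $D$, and that they conform to the curves enforced by the regulator that follows. With ideal clocks, the element and the regulator together still have delay bound $D$~\cite{book,theory}. This is the shaping-for-free property.

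With drifting clocks, the cascade of~\cite{tlb} recovers this property by making each regulator faster than the previous one by the clock-stability factor $\rho$. After $n$ hops, the rate is about $\rho^nr$. ADAM gives all regulators the same slightly increased rate, and the per-hop delay bound of~\cite[Algorithm~1]{tlb} grows at least linearly with the hop index. We write $|x|^+=\max(0,x)$.

\section{System model}\label{sec:model}
\subsection{Time Model}
Times are true times unless we call them local. Fix $1<\rho\le2$ and let $\eps=1-1/\rho$. A clock is any function $h:\mathbb R\to\mathbb R$ such that
\begin{equation}\label{eq:clock}
t-s\le h(t)-h(s)\le\rho(t-s)\qquad\text{for all }s\le t.
\end{equation}
Offsets are arbitrary, and speeds may change at any time. An oscillator within a factor $\sqrt\rho$ of true time satisfies~\eqref{eq:clock} once its readings are multiplied by $\sqrt\rho$. Thus~\eqref{eq:clock} is the per-clock bound of~\cite{tlb} with timing jitter $\eta=0$, and $\rho=1+2\cdot10^{-4}$ for TSN.

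\rema Timing jitter can only help the adversary in our converse results. Appendix~\ref{app:eta} shows that our per-flow constructions tolerate it, if $D$ is replaced by $D+2\eta$ and the burst grows by $\eta$ times the reserved rate.

\subsection{Network Model}
A flow leaves its source $\Reg_0$ and crosses $S_1,\Reg_1,\dots,S_n,\Reg_n$. Hop $k$ consists of the element $S_k$ and the regulator $\Reg_k$. Packet $i=0,1,\dots$ has length $l_i\in(0,\lmax]$ and leaves $\Reg_k$ at time $t_k(i)$. We denote by $R_k(t)$ the number of bits that have left $\Reg_k$ up to and including time $t$.

The source starts at an arbitrary time and sends finitely many packets in each bounded interval. It is \emph{paced}: $t_0(i)-t_0(i-1)\ge l_i/r$. A flow with arrival curve $\gamma_{r,b}$ takes this form after one server of rate $r$, at a one-time delay of at most $b/r$.

Each element is lossless and FIFO. It may give the packets any delays in $[0,D]$ that respect their order, where $D>0$. It does not report these delays.

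Each regulator has its own clock $h_k$. It is lossless, FIFO, deterministic and causal: what it releases up to a local time is a function of the contents and local arrival times of the packets received up to that local time. In particular, it receives no feedback. There is no other restriction. It may know $k$, $n$ and all parameters, keep unlimited state, and read and write headers of any size, which are not counted in the packet lengths.

A \emph{design} is a choice of the $n$ regulators. An \emph{execution} is a run of a design with admissible source traffic, clocks and element delays.

\begin{definition}
Let $W\ge1$, $B\ge\lmax$ and $D'\ge D$. A design \emph{meets} $(W,B,D')$ if, in every execution, the output of every regulator has the arrival curve $\gamma_{Wr,B}$ in true time, and no packet spends more than $D'$ in any hop.
\end{definition}

Thus $Wr$ and $B$ are what the network must reserve for the flow. In a design that meets $(W,B,D')$, we have $R_k(t)\ge R_j(t-(k-j)D')$, hence
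\begin{equation}\label{eq:key}
R_j(t')-R_k(t)\le Wr\big(t'-t+(k-j)D'\big)+B\qquad(j\le k,\ t\le t').
\end{equation}

\rema Our per-flow results also describe buffers. By~\eqref{eq:key}, a hop holds at most $WrD'+B$ bits. Conversely, \eqref{eq:key} also holds if the delay requirement is replaced by the requirement that no hop holds more than $WrD'$ bits, and our per-flow converse results use only~\eqref{eq:key}.

\section{Toolbox for Long Paths With Nonideal Clocks}\label{sec:tool}
Both tools concern the quantity in~\eqref{eq:key}, which compares an upstream point at a late instant with a downstream point at an early instant.

\subsection{A Bound for Staircase Dynamics}
The first tool is about an array in which a large gap between consecutive rows forces a large slope, and a small gap forces a small slope. Gaps are known only up to $\kappa$, and slope number $s$ is known only to lie between $w_s$ and $\bar w_s$.

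\begin{proposition}[Staircase bound]\label{p:stair}
Let $\ell,n\ge1$ be integers and let $\kappa,x,y>0$ satisfy $n\le(xy)^\ell$. Put
\begin{equation}\label{eq:theta}
\theta_s=(s-1)(1+x)\kappa,\qquad 1\le s\le\ell .
\end{equation}
Let the real numbers $\bar w_0\le\dots\le\bar w_\ell$ and $w_1,\dots,w_\ell$ satisfy
\begin{equation}\label{eq:sep}
\bar w_{s-1}+y\bar w_s\le(1+y)w_s,\qquad 1\le s\le\ell .
\end{equation}
Given $u_0<u_1<\cdots$ and real numbers $F_k(i)$, $0\le k\le n$, define
\[
g_k(i)=F_{k-1}(i)-F_k(i),\qquad v_k(i)=\frac{F_k(i)-F_k(i-1)}{u_i-u_{i-1}} .
\]
Assume that, for all $k\ge1$ and $i\ge1$:

(a) $v_0(i)\le\bar w_0$, $v_k(i)\le\bar w_\ell$, $g_k(0)\le\kappa$ and $g_k(i)\ge0$;

(b) for $1\le s\le\ell$, if $g_k(i)>\theta_s+\kappa$ then $v_k(i)\ge w_s$;

(c) for $1\le s<\ell$, if $g_k(i)<\theta_{s+1}$ then $v_k(i)\le\bar w_s$.

\noindent Then $g_k(i)\le\ell(1+x)\kappa$ for all $k\ge1$ and $i\ge0$.
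\end{proposition}

The proof is in Appendix~\ref{app:stair}. It establishes a family of arrival curves and a family of backlog bounds, each from the other. The total uncertainty of the path is $n\kappa$. Each vertical part of the staircase divides it by $y$, and each horizontal part divides it by $x$.

\subsection{Undetectable Advances}
The second tool moves events earlier without changing what any regulator observes. It leaves the upstream regulators and the past untouched, so it can be applied repeatedly.

\begin{proposition}[Undetectable advance]\label{p:shift}
Take any design, an execution $E$, an index $j$, a time $t$ and $d\in(0,D)$. There is an execution $E^\circ$, the \emph{continuation from $(j,t)$}, with the following properties.

(1) $R^\circ_k(v)=R_k(v)$ whenever $k\le j$ or $v\le t$.

(2) Let $j<p\le n$, let $u$ be a time, and let
\begin{equation}\label{eq:room}
0\le G\le\min\{(p-j)d/\rho,\ \eps(u-t-D)\}.
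\end{equation}
Then there is an execution $E'$ in which $R'_k(v-\delta_k(v))=R^\circ_k(v)$ for all $k$ and $v$, where
\begin{equation}\label{eq:delta}
\delta_k(v)=\Big|\,G-\tfrac d\rho|p-k|^+-(D-d)|k-p|^+-\eps|u-v|^+\Big|^+ .
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:shift}. We say that $E'$ \emph{advances $(p,u)$ by $G$}.

\section{Networks with per-flow regulators}\label{sec:pfr}
\subsection{Staircase Regulators}
A staircase regulator has $\ell$ levels. Level $s$ has the local rate $rz^s/\rho$, where $z=W^{1/\ell}>\rho$, and a threshold derived from~\eqref{eq:theta}. We give two versions.

The \emph{age-driven} regulator lets a packet use level $s$ once it has waited $\rho\theta_s$. If $\hat a_i$ and $\hat e_i$ are the local arrival and release times of packet $i$, then $\hat e_0=\hat a_0$ and
\begin{equation}\label{eq:age}
\hat e_i=\min_{1\le s\le\ell}\ \max\Big(\hat a_i+\rho\theta_s,\ \hat e_{i-1}+\frac{\rho\,l_i}{rz^s}\Big).
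\end{equation}

\begin{proposition}[Age-driven regulators]\label{p:age}
Let $W=\rho^m$, $D'=qD$ and $\tilde q=q/(1+(\rho-1)q)$. Let $\ell$ be an integer with $1\le\ell<\min(\tilde q,m)$. Set $x=\tilde q/\ell-1$ and $\kappa=D+(\rho-1)D'$. If
\begin{equation}\label{eq:ach}
n\le\Big[\Big(\frac{\tilde q}{\ell}-1\Big)\Big(\frac m\ell-1\Big)\Big]^{\ell},
\end{equation}
then $n$ copies of~\eqref{eq:age} meet $(W,\lmax,D')$. Moreover, the delay over the first $k$ hops is at most $kD$.
\end{proposition}

The proof is in Appendix~\ref{app:age}. By the last statement, these regulators add nothing to the end-to-end delay bound. The effect of drift is that the delay budgets of many hops can gather in one place, and the staircase limits how much.

The \emph{backlog-driven} regulator is a FIFO server that releases a packet when its service is complete. Let $Q$ be the total length of the packets present, including the one in service. While $Q>0$, the server works at local rate $rz^s/\rho$. Here $s$ is the largest index with $Q>\theta_s+2\lmax$, or $s=1$ if there is none. Drift does not affect these thresholds, which makes this version suitable for arbitrarily large $n$.

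\begin{proposition}[Backlog-driven regulators]\label{p:back}
Let $\ell\ge1$ be an integer and $W>\rho^\ell$. Set $y=(z-\rho)/(z(\rho-1))$, $x=n^{1/\ell}/y$ and $\kappa=WrD+4\lmax$. Then $n$ backlog-driven regulators meet $(W,\lmax,D')$ with $D'=D+\ell(1+x)\kappa/r$.
\end{proposition}

The proof is in Appendix~\ref{app:back}.

\rema Both versions enforce $\gamma_{Wr,\lmax}$ whatever their input. As with ADAM, the bound $D$ can therefore be computed beforehand at every element, even in a network with cyclic dependencies. The parameters depend on a bound on the path length, but not on the hop index.

\ant Take $\ell=3$ and $\tilde q=m=15$ in Proposition~\ref{p:age}. A rate margin of about $0.3\%$ and a per-hop delay below $15.1D$ then support $4096$ hops. A cascade over that path multiplies the rate by $\rho^{4096}\approx2.27$. With the same margin and a single level, \eqref{eq:ach} requires a per-hop delay of about $312D$. On a path of ten hops, the cascade costs only $0.2\%$ and remains a good choice.

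\subsection{Limits of Arbitrary Regulators}
The next two results hold for every design.

\begin{proposition}[Converse at a fixed rate]\label{p:conv1}
Let $\ell\ge0$ be an integer and $1\le W<\rho^{\ell+1}$. There is a constant $c$, which depends only on $\rho$, $\ell$, $W$ and $B/(rD)$, such that every design that meets $(W,B,D')$ has $n\le c\,(D'/D)^\ell$.
\end{proposition}

The proof is in Appendix~\ref{app:conv1}. The adversary speeds the flow up by a factor close to $\rho$, for so long that the next regulators cannot store the excess. It then does the same on a shorter interval further downstream, $\ell+1$ times in all.

This argument shortens the interval by a factor of order $D'/D$ or more at each step, which is too wasteful when there are many steps. The following result lets the regulators store the excess and counts what they store.

\begin{proposition}[Converse in rate and delay]\label{p:conv2}
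Let $W=\rho^m$ and $D'=qD$, with $q,m\ge1$ and $(\rho-1)m\le1$. Put $\nu=\min(q,m)$ and $M=\max(q,m)$. For all integers $a\ge2$ and $H>W\nu\,a(a+2)/(a-1)^2$, every design that meets $(W,B,D')$ has
\[
n<2a\Big\lceil\frac{B}{rD'}\Big\rceil\Big(4a^3\Big\lceil\frac M\nu\Big\rceil\Big)^{H}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:conv2}. The left side of~\eqref{eq:key} involves two opposite corners of a rectangle in the plane of hops and time. Neither corner depends on what happens inside the rectangle. The adversary can therefore act inside it, select a smaller rectangle along the diagonal, and start again.

\subsection{The Optimal Trade-Off}
Propositions~\ref{p:back} and~\ref{p:conv1} immediately give our first law.

\begin{theorem}[Power law]\label{th:power}
Fix $\rho$, $r$, $D$, $\lmax$ and $B\ge\lmax$. Fix $W$ with $\rho^\ell<W<\rho^{\ell+1}$, where $\ell\ge1$ is an integer. The infimum of the values $D'$ for which some design on $n$ hops meets $(W,B,D')$ is $\Theta(n^{1/\ell})$ as $n\to\infty$.
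\end{theorem}

Proposition~\ref{p:conv1} also shows that no triple $(W,B,D')$ can be met for all $n$, however small $\rho-1$ is. With ideal clocks, $(1,\lmax,D)$ is met for all $n$. If $W<\rho$, the path length is bounded whatever delay is allowed.

\begin{theorem}[Binomial law]\label{th:binom}
Let $q,m$ be integers with $8\le q,m\le1/(\rho-1)$, and let $\lmax\le B\le qrD$. Let $N$ be the largest $n$ for which some design meets $(\rho^m,B,qD)$. Then
\[
\frac1{16}\log\binom{q+m}{m}\le\log N\le133\log\binom{q+m}{m}.
\]
Moreover, with $\nu=\min(q,m)$ and $M=\max(q,m)$,
\[
\log N=(1+o(1))\log\binom{q+m}{m}
\]
along every sequence of such parameters with $\nu\to\infty$, $M/\nu\to\infty$ and $(\rho-1)M\to0$. Age-driven regulators attain the lower bounds.
\end{theorem}

The proof is in Appendix~\ref{app:binom}; we have not optimized the two constants. In this range, one factor $\rho$ of rate and one unit $D$ of per-hop delay play symmetric roles. Since $\binom{q+m}{m}\le2^{q+m}$, every design needs $q+m=\Omega(\log n)$. By~\eqref{eq:ach}, $\tilde q=m=3\lceil\log_4n\rceil$ is enough.

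\rema Loose synchronization does not change the binomial law. The adversarial clocks of Propositions~\ref{p:conv1} and~\ref{p:conv2} satisfy $0\le h_k(t)-t\le nD$, as their proofs show. Both propositions therefore remain valid if the clocks are also synchronized with a time-error bound $\Delta\ge nD$, in the sense of~\cite{tlb}.

\section{Networks with order-preserving regulators}\label{sec:ir}
An IR needs only one queue for many flows, so it is natural to look for an interleaved version of the staircase. We show that none can offer the same guarantees.

Consider a finite network with several flows. Each is paced at rate $r$ and crosses at most $n$ hops. Every element is FIFO for the aggregate that it carries and has arbitrary delays in $[0,D]$. Every regulator receives its packets from one element. A design is \emph{order-preserving} if each regulator releases all packets, of all flows, in their order of arrival. Otherwise the regulators are as general as in Section~\ref{sec:model}. The design meets $(W,B,D')$ if it does so for every flow.

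The \emph{$P$-ary tree of depth $n$} has one source at each of its $P^n$ leaves. Every other vertex is a hop, whose element receives the outputs of its $P$ children. All flows travel to the root.

\begin{theorem}[Additive law]\label{th:add}
Let $0\le m\le n$ be integers and $W=\rho^m$.

(1) In every such network, token-bucket IRs, with shaping disabled on the first $n-m$ hops of each flow, can be configured to meet $(W,\ \lmax+(n-m)rD,\ D)$.

(2) On the $P$-ary tree of depth $n$, every order-preserving design that meets $(W,B,D')$ has
\[
B\ge(n-m)rD-\frac{2WrnD'}{P}.
\]
In particular, if a triple $(W,B,D')$ can be met for every $P$, then $n\le m+B/(rD)$.
\end{theorem}

The proof is in Appendix~\ref{app:add}. A PFR absorbs a compressed train of packets because a pause must follow it. In an aggregate, the adversary fills the pause with compressed trains of other flows, so that the regulator must let one of them through almost unchanged. Each hop then costs a factor $\rho$ in rate or $rD$ in burst, and a larger delay budget is of no use.

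\ant With $m=15$ and $n=4096$, as above, an order-preserving design valid for every fan-in needs a burst of at least $4081\,rD$. The age-driven PFRs need a burst of one packet.

\section{Conclusion}\label{sec:conc}
We have determined the cost of clock drift for deterministic regulators without feedback. No such regulator keeps the reserved rate, the burst and the per-hop delay all independent of the path length. For per-flow regulators, the cost follows a power law at a fixed rate, and a binomial law when rate and delay vary together in the range of Theorem~\ref{th:binom}. Staircase regulators attain both, so headers and position-dependent settings do not improve these orders of growth. For order-preserving regulators with unrestricted fan-in, a cascade is already optimal up to one packet.

We have not determined the exact exponent of the binomial law when $q$ and $m$ are comparable, nor the optimal delay when $W$ is exactly a power of $\rho$. Regulators with feedback, and order-preserving regulators with small fan-in, are also left open.

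\appendix

\subsection{Proof of Proposition~\ref{p:stair}}\label{app:stair}
\begin{proof}
We follow two points of the array at once, in the spirit of the doubling of variables used in comparison principles~\cite{cil}.

Define nonnegative constants, starting from $\alpha_\ell=0$, by
\[
\beta_s-\alpha_s=\frac{n\kappa}{x^{s-1}y^{s}},\qquad
\alpha_{s-1}-\beta_s=\frac{n\kappa}{(xy)^{s-1}},\qquad 1\le s\le\ell .
\]
They satisfy
\begin{equation}\label{eq:const}
\alpha_0=\beta_1+n\kappa,\qquad
\alpha_s=\frac{\beta_s+x\beta_{s+1}}{1+x}\ \ (1\le s<\ell),\qquad
\beta_s=\frac{\alpha_{s-1}+y\alpha_s}{1+y}\ \ (1\le s\le\ell).
\end{equation}
For $0\le j\le k\le n$ and $0\le i\le i'$, write $\Phi=F_j(i')-F_k(i)$, $L=k-j$ and $T=u_{i'}-u_i$. We prove all the inequalities
\begin{align*}
(A_s)\qquad&\Phi\le\theta_{s+1}L+\bar w_sT+\alpha_s,&&0\le s<\ell,\\
(B_s)\qquad&\Phi\le(\theta_s+\kappa)L+w_sT+\beta_s,&&1\le s\le\ell,
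\end{align*}
together, by induction on $j+k+i+i'$. They hold if $L=T=0$, because then $\Phi=0$.

\emph{Step 1: $(A_s)$ when $T>0$.} Here $i'\ge1$. If $v_j(i')\le\bar w_s$, then $(A_s)$ follows from $(A_s)$ with $i'-1$ in place of $i'$. Otherwise $j\ge1$, by (a). Also $g_j(i')\ge\theta_{s+1}$, by (c) if $s\ge1$ and by (a) if $s=0$. Hence $F_j(i')\le F_{j-1}(i')-\theta_{s+1}$, and $(A_s)$ follows from $(A_s)$ with $j-1$ in place of $j$.

\emph{Step 2: $(B_s)$ when $L>0$.} Here $k\ge1$. If $g_k(i)\le\theta_s+\kappa$, then $(B_s)$ follows from $(B_s)$ with $k-1$ in place of $k$. Otherwise $i\ge1$ by (a), and $v_k(i)\ge w_s$ by (b). Hence $F_k(i)\ge F_k(i-1)+w_s(u_i-u_{i-1})$, and $(B_s)$ follows from $(B_s)$ with $i-1$ in place of $i$.

\emph{Step 3: $(A_s)$ when $T=0<L$.} Step~2 gives every $(B_s)$ for the present indices. From $(B_1)$, we get $\Phi\le n\kappa+\beta_1=\alpha_0$, which is $(A_0)$. For $1\le s<\ell$, average $(B_s)$ and $(B_{s+1})$ with weights $1$ and $x$. Since $(\theta_s+\kappa)+x(\theta_{s+1}+\kappa)=(1+x)\theta_{s+1}$, the result is $(A_s)$, by~\eqref{eq:const}.

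\emph{Step 4: $(B_s)$ when $L=0<T$.} We have $\Phi\le\bar w_sT+\alpha_s$ for $s<\ell$ by Step~1, and for $s=\ell$ by (a). Average these bounds for $s-1$ and $s$ with weights $1$ and $y$. By~\eqref{eq:sep} and~\eqref{eq:const}, this gives $(B_s)$ and completes the induction.

Finally, $n\le(xy)^\ell$ gives $\beta_\ell\le x\kappa$. So $(B_\ell)$ with $L=1$ and $T=0$ yields $g_k(i)\le\theta_\ell+\kappa+x\kappa=\ell(1+x)\kappa$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:shift}}\label{app:shift}
\begin{proof}
(1) Keep the source and the first $j$ hops as in $E$. Define the hops $k=j+1,\dots,n$ in turn. The clock $h_k^\circ$ equals $h_k$ up to time $t$ and has speed $1$ afterwards. The packets that enter $S_k$ by time $t$ keep their exit times, which are at most $t+D$. A packet that enters at $v>t$ exits at $v+d$, or at the last of these old exit times if that is later.

These delays respect the order and lie in $[0,D]$. Up to time $t$, each regulator has the same clock and the same arrivals as in $E$, so causality gives~(1). Note that, for $k>j$, a packet that exits $S_k$ after $t+D$ has delay exactly $d$.

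(2) By~\eqref{eq:room}, $\delta_k(v)=0$ if $k\le j$ or $v\le t+D$. The map $v\mapsto v-\delta_k(v)$ is an increasing piecewise linear bijection, with slopes $1$ and $1/\rho$. Move every arrival at $\Reg_k$ and every release from $\Reg_k$ by this map, and define $h'_k(v-\delta_k(v))=h_k^\circ(v)$. For $k>j$ and $v>t+D$, the clock $h_k^\circ$ has speed $1$, so $h'_k$ has speed $1$ or $\rho$. Elsewhere it is unchanged. Thus $h'_k$ satisfies~\eqref{eq:clock}.

The source, the order of the packets and all local timestamps are unchanged. Hence the moved releases are those that the regulators produce from the moved arrivals. It remains to check the element delays.

Consider a packet that enters $S_k$ at time $v$ in $E^\circ$. If $k\le j$, or if it exits by $t+D$, neither its entry nor its exit moves. Otherwise it exits at $v+d$, and its new delay is $d-(\delta_k(v+d)-\delta_{k-1}(v))$. By~\eqref{eq:delta},
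\[
0\le\delta_k(v+d)-\delta_k(v)\le\eps d,\qquad
d-D\le\delta_k(v)-\delta_{k-1}(v)\le d/\rho .
\]
Since $\eps d+d/\rho=d$, the new delay lies in $[0,D]$.
\end{proof}

Note that a continuation does not enlarge the range of the time error $h_k(v)-v$. An advance by $G$ adds between $0$ and $G$ to each of its values.

\subsection{Proof of Proposition~\ref{p:age}}\label{app:age}
\begin{proof}
A local duration $\tau$ lasts between $\tau/\rho$ and $\tau$ in true time. Apply Proposition~\ref{p:stair} with
\[
y=\frac m\ell-1,\quad u_i=\frac{l_1+\dots+l_i}{r},\quad F_k(i)=-t_k(i),\quad \bar w_s=-z^{-s},\quad w_s=-\rho z^{-s}.
\]
Then $g_k(i)$ is the delay of packet $i$ in hop $k$, and $v_k(i)=-r(t_k(i)-t_k(i-1))/l_i$. Condition~\eqref{eq:sep} reads $z\ge1+(1+y)(\rho-1)$. As $z=\rho^{1+y}$, this is Bernoulli's inequality. Also $\ell(1+x)\kappa=D'$, so $\theta_s\le D'$.

(a) The source is paced, delays are nonnegative, and packet $0$ never waits in a regulator. By~\eqref{eq:age}, $t_k(i)-t_k(i-1)\ge l_i/(Wr)$. This gives $v_k(i)\le\bar w_\ell$, and also the arrival curve $\gamma_{Wr,\lmax}$.

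(b) If $g_k(i)>\theta_s+\kappa$, the packet waits in the regulator for more than $\theta_s+(\rho-1)D'\ge\rho\theta_s$. Hence $\hat e_i>\hat a_i+\rho\theta_s$, and~\eqref{eq:age} forces $\hat e_i-\hat e_{i-1}\le\rho l_i/(rz^s)$. Thus $v_k(i)\ge w_s$.

(c) If $g_k(i)<\theta_{s+1}$, then $\hat e_i<\hat a_i+\rho\theta_{s+1}$. The minimum in~\eqref{eq:age} is therefore attained at an index at most $s$, and $\hat e_i-\hat e_{i-1}\ge\rho l_i/(rz^s)$. Thus $v_k(i)\le\bar w_s$.

We conclude that $g_k(i)\le D'$. Last, the term $s=1$ of~\eqref{eq:age} gives $t_k(i)\le\max(t_{k-1}(i)+D,\ t_k(i-1)+l_i/r)$. Since the source is paced, induction on $k+i$ yields $t_k(i)\le t_0(i)+kD$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:back}}\label{app:back}
\begin{proof}
Let $f_k(t)$ be the work done by server $k$ up to time $t$. View the source as a server of rate $r$ that works on packet $i$ during $[t_0(i)-l_i/r,\ t_0(i)]$. Each $f_k$ is continuous, with slope in $[0,Wr]$, and $R_k\le f_k\le R_k+\lmax$. This gives the arrival curve $\gamma_{Wr,\lmax}$.

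Fix $k\ge1$ and let $g=f_{k-1}-f_k$. The number of bits that have reached $\Reg_k$ by time $t$ lies between $R_{k-1}(t-D)$ and $R_{k-1}(t)$. Hence $g\ge0$ and
\begin{equation}\label{eq:Q}
g(t)-WrD-\lmax\le Q(t)\le g(t)+\lmax .
\end{equation}
Choose times $u_0<u_1<\cdots$, at most $\lmax/(Wr)$ apart, where $u_0$ precedes all work. Apply Proposition~\ref{p:stair} with $F_k(i)=f_k(u_i)$, $\bar w_s=rz^s$ and $w_s=rz^s/\rho$. By the choice of $y$, \eqref{eq:sep} holds with equality. Condition~(a) follows from the above.

On $[u_{i-1},u_i]$, the function $g$ stays within $\lmax$ of $g_k(i)$. If $g_k(i)>\theta_s+\kappa$, then~\eqref{eq:Q} gives $Q>\theta_s+2\lmax$ throughout this interval. The server is then busy at a level at least $s$, which proves~(b). If $g_k(i)<\theta_{s+1}$, then $Q<\theta_{s+1}+2\lmax$ throughout. The server is then idle or at a level at most $s$, which proves~(c).

Any time can be made one of the $u_i$, so $g\le\ell(1+x)\kappa$ at all times. The unfinished work in $\Reg_k$ is at most $g$, and it is served at a true rate of at least $w_1>r$. This gives the delay bound.
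\end{proof}

\subsection{Proof of Proposition~\ref{p:conv1}}\label{app:conv1}
\begin{proof}
\emph{Parameters.} Choose $\zeta\in(0,1)$ such that $W'=(\rho(1-\zeta))^{\ell+1}>W$. Let $d=D/2$ and $\lambda=d/\rho$. Choose an integer $L_*\ge B/(rD)$ such that $(W'-W)r\lambda L_*/(\rho-1)>B$. These choices do not depend on $D'$. Put
\[
K=\Big\lceil\frac{2W(\rho-1)D'/\lambda+\rho}{\zeta}\Big\rceil,\qquad
L_s=L_*K^{\ell+1-s},\qquad T_s=\frac{\lambda L_s}{\rho-1}\qquad(1\le s\le\ell+1).
\]
If $T_0$ is a large enough multiple of $\lmax/r$, then
\begin{equation}\label{eq:loss}
2WL_{s+1}D'+\rho T_{s+1}\le\zeta T_s,\qquad0\le s\le\ell .
\end{equation}
Suppose that $n\ge L_1+\dots+L_{\ell+1}$. We claim that, for $0\le s\le\ell+1$, there is an execution in which regulator $j_s=L_1+\dots+L_s$ releases at least $r_sT_s$ bits in some interval $(t,t+T_s]$, where $r_s=r(\rho(1-\zeta))^s\ge r$.

\emph{Induction.} For $s=0$, let the source send a packet of length $\lmax$ at each time $i\lmax/r$, $i\ge0$. Take $h_k(v)=v$ and any admissible delays.

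Assume the claim for some $s\le\ell$, and pass to the continuation from $(j_s,t-D)$, which leaves $R_{j_s}$ unchanged. Write $L=L_{s+1}$, $p=j_s+L$ and $\tau=\rho T_{s+1}$. By~\eqref{eq:key} with equal times, $R_{j_s}-R_p\le WrLD'+B\le2WrLD'$. Also $R_p(t)\le R_{j_s}(t)$. So $\Reg_p$ releases at least $r_s(T_s-2WLD')$ bits in $(t,t+T_s]$.

Cover this interval by $\lceil T_s/\tau\rceil$ consecutive intervals of length $\tau$, starting at $t$. By~\eqref{eq:loss}, one of them, say $(u-\tau,u]$, contains at least
\[
r_s\tau\,\frac{T_s-2WLD'}{T_s+\tau}\ge r_s(1-\zeta)\tau=r_{s+1}T_{s+1}
\]
bits. Advance $(p,u)$ by $G=\lambda L=\eps\tau$. Condition~\eqref{eq:room} holds because $u-t\ge\tau$. We have $\delta_p(u)=\eps\tau$ and $\delta_p(u-\tau)=0$. The same bits are now released within a duration $\tau/\rho=T_{s+1}$, which proves the claim.

\emph{Conclusion.} For $s=\ell+1$, a regulator releases at least $W'rT_{\ell+1}>WrT_{\ell+1}+B$ bits in a duration $T_{\ell+1}$. This contradicts~\eqref{eq:key}. Hence $n<(\ell+1)L_*K^\ell$, and $K=O(D'/D)$. The advances sum to at most $\lambda n$, so all time errors lie in $[0,nD]$.
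\end{proof}

\subsection{Proof of Proposition~\ref{p:conv2}}\label{app:conv2}
\begin{proof}
\emph{Parameters.} Let $J=2a^2\lceil M/\nu\rceil$, $K=2aJ$, $L_0=2a\lceil B/(rD')\rceil$, $d=D/a$, and
\[
(\xi,c)=\begin{cases}(aq/m,\ aq/m)&\text{if }m\le q,\\ (q/(am),\ 1-1/a)&\text{if }m>q.\end{cases}
\]
For $0\le s\le H$, put
\[
L_s=K^sL_0,\qquad x_s=\frac{\xi}{\rho-1}+s\Big(1-\frac1a\Big)c,\qquad T_s=x_sL_sD,\qquad G_s=cL_sD .
\]
We use four facts.

(i) $T_{s+1}=KT_s+(K-2J)G_s$, because $2J/K=1/a$.

(ii) $T_s\ge D$, because $\xi\ge q/(am)$, $(\rho-1)m\le1$ and $L_0\ge a$.

(iii) $G_s\le JL_sd/\rho$ and $G_s\le J\eps T_s$. Indeed, $\rho\le2$ gives $aM/\nu\le J/(a\rho)$. The first bound then follows from $c\le aM/\nu$. The second follows from $c\le\xi aM/\nu$ and $\eps T_s\ge\xi L_sD/\rho$.

(iv) $G_s\le(D-d)L_s+\eps(T_s+G_s)$. If $m>q$, then $G_s=(D-d)L_s$. If $m\le q$, then $G_s\le(\rho-1)T_s$, which is equivalent to $G_s\le\eps(T_s+G_s)$.

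Suppose that $n\ge L_H$. An \emph{$s$-window} is a pair $(j,t)$ with $0\le j\le n-L_s$. Its \emph{volume} in an execution is $R_j(t+T_s)-R_{j+L_s}(t)$.

\emph{From one scale to the next.} Let $0\le s<H$. We claim that if an $(s+1)$-window $(j,t)$ has volume $V$ in some execution, then some $s$-window has volume at least $V/K$ in some execution.

Pass to the continuation from $(j,t)$. By Proposition~\ref{p:shift}(1), the volume is still $V$. Call an index $i\in\{0,\dots,K-1\}$ \emph{inner} if $J\le i<K-J$. By~(i), there are times $t+T_{s+1}=u_0>u_1>\dots>u_K=t$ such that $u_i-u_{i+1}$ is $T_s+G_s$ for inner $i$, and $T_s$ for the other $i$. With $j_i=j+iL_s$, we have
\[
V=\sum_{i=0}^{K-1}\big(R^\circ_{j_i}(u_i)-R^\circ_{j_{i+1}}(u_{i+1})\big).
\]
Choose $i$ whose term is at least $V/K$. If $i$ is not inner, this term is the volume of the $s$-window $(j_i,u_{i+1})$.

If $i$ is inner, then $j_i-j\ge JL_s$, and $u_i-t\ge(J+1)T_s\ge JT_s+D$ by~(ii). By~(iii), we may advance $(j_i,u_i)$ by $G_s$. We have $\delta_{j_i}(u_i)=G_s$, and $\delta_{j_{i+1}}(u_{i+1})=0$ by~(iv). Since $u_i-G_s=u_{i+1}+T_s$, the chosen term is the volume of the $s$-window $(j_i,u_{i+1})$ in the new execution. This proves the claim.

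\emph{Conclusion.} Start from the periodic source and the ideal clocks of Appendix~\ref{app:conv1}. The $H$-window $(0,0)$ has volume at least $R_0(T_H)-R_0(0)\ge rT_H-\lmax$. Apply the claim $H$ times, then~\eqref{eq:key}:
\[
rT_H-\lmax\le K^H\big(Wr(T_0+L_0D')+B\big).
\]
Divide by $rL_HD$. Since $\lmax\le B$ and $2B/(rL_0D)\le q/a$, we get $x_H\le W(x_0+q)+q/a$. Also $1-1/W\le m\ln\rho\le m(\rho-1)$. Therefore
\[
H\Big(1-\frac1a\Big)c\le W\Big(m\xi+\Big(1+\frac1a\Big)q\Big).
\]
If $m\le q$, the right side is at most $W\nu c(1+2/a)$. If $m>q$, it equals $W\nu(1+2/a)$, and $c=1-1/a$. In both cases $H\le W\nu\,a(a+2)/(a-1)^2$, contrary to the choice of $H$. Hence $n<L_H$, which is the stated bound.

By~(iii), $G_s\le L_{s+1}D/2$. The advances thus sum to at most $L_HD$, and all time errors in the construction lie in $[0,nD]$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:binom}}\label{app:binom}
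\begin{proof}
Let $C=\binom{q+m}{m}$. The usual bounds on binomial coefficients give
\begin{equation}\label{eq:C}
(1+M/\nu)^\nu\le C\le(6M/\nu)^\nu .
\end{equation}
We have $\tilde q\ge q/2$. Take $\ell=\lfloor\nu/8\rfloor\ge\nu/16$ in Proposition~\ref{p:age}. The two factors in~\eqref{eq:ach} are at least $3q/\nu$ and $7m/\nu$. Hence $N\ge\lfloor(21M/\nu)^\ell\rfloor\ge(6M/\nu)^\ell\ge C^{1/16}$.

We also have $W=\rho^m\le e$, so Proposition~\ref{p:conv2} applies with $a=2$ and $H=22\nu$. As $32\lceil M/\nu\rceil\le(1+M/\nu)^6$, it gives $N<4C^{132}\le C^{133}$.

Now take a sequence as in the statement. Then $W\to1$ and $\tilde q/q\to1$, and $\log C\sim\nu\log(M/\nu)$ by~\eqref{eq:C}. For a fixed $a$, Proposition~\ref{p:conv2} with the smallest admissible $H$ gives
\[
\limsup\frac{\log N}{\log C}\le\frac{a(a+2)}{(a-1)^2}.
\]
For a fixed $\zeta\in(0,1)$, take $\ell=\lfloor(1-\zeta)\nu\rfloor$. Eventually $\tilde q\ge(1-\zeta^2)q$, and the two factors in~\eqref{eq:ach} are then at least $\zeta q/\nu$ and $\zeta m/\nu$. So $N\ge\lfloor(\zeta^2M/\nu)^\ell\rfloor$, and $\liminf\log N/\log C\ge1-\zeta$. Let $a\to\infty$ and $\zeta\to0$.
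\end{proof}

\subsection{Proof of Theorem~\ref{th:add}}\label{app:add}
\begin{proof}
(1) We use the cascade of~\cite{tlb} on the last $m$ hops, with the shaping-for-free argument of~\cite{theory}. Put $B=\lmax+(n-m)rD$ and $r_k=r\rho^{|k-n+m|^+}$. At its $k$th hop, a flow is subject to no shaping constraint if $k\le n-m$, and to $\gamma_{r_{k-1},B}$ in local time otherwise.

As long as all completed hop delays are at most $D$, the flow leaves its $k$th hop with the true arrival curve $\gamma_{r_k,B}$. For $k\le n-m$, this holds because its total delay lies in $[0,kD]$. For $k>n-m$, it follows from~\eqref{eq:clock}. As $r_k\le Wr$, it remains to prove the delay bound.

Suppose that it fails. Among the violations, take one whose time $v$ of entry into the element is earliest, and take the first violating packet of that regulator. All hop delays completed by time $v$ are at most $D$, so the above arrival curves hold up to time $v$. The packet reaches the regulator by $v+D$, and its predecessors have left by then.

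Suppose that it is packet $i$ of a flow at its $k$th hop. If $k\le n-m$, nothing else holds it. Otherwise the token bucket requires that, for each $i'<i$, a local duration $\tau=|l_{i'}+\dots+l_i-B|^+/r_{k-1}$ elapse after $t_k(i')$. This has happened by time $t_{k-1}(i')+D+\tau$, which is at most $v+D$ by the arrival curve $\gamma_{r_{k-1},B}$. The packet is thus released by $v+D$, a contradiction.

(2) Let $\varphi(\tau)=\max(\tau/\rho,\ \tau-D)$. This function is nondecreasing and $1$-Lipschitz, and it equals $\tau-D$ exactly when $\tau\ge D/\eps$. Put $\tau^*=D/\eps+(n-m)D$. The $n$th iterate of $\varphi$ maps $\tau^*$ to $D/(\eps W)$.

Each source sends one \emph{train} of $\Lambda=\lfloor r\tau^*/\lmax\rfloor+1$ packets of length $\lmax$, spaced by $\lmax/r$. Define $\tau_0=\tau^*$ and $\tau_k=\varphi(\tau_{k-1}+2D'/P)$. We claim that the subtree of each vertex of height $k$ has an execution in which some train leaves that vertex within a duration $\tau_k$. This is true for $k=0$.

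Let $k\ge1$. The subtrees of the $P$ children are disjoint and receive no feedback, so their executions can be chosen independently. Each can also be translated in true time, together with its clocks, without changing any local observation. Put $\sigma=\tau_{k-1}+D'/P$. For $i=0,\dots,P-1$, place the train given by the induction hypothesis for child $i$ in $[i\sigma,\ i\sigma+\tau_{k-1}]$. Give the element of the vertex the constant delay $D$, and give its regulator a clock of speed $1$.

Since order is preserved, these $P$ trains leave the regulator one after another, all within $[0,\ P\sigma+D']$. One of them therefore leaves within an interval $[u,u+\tau]$, where $\tau=\sigma+D'/P$.

Now move each arrival and release of this regulator from $v$ to $v-\delta(v)$, where $\delta(v)=\min(D,\ \eps|v-u|^+)$. Change its clock so that all local timestamps are kept. The clock speed becomes $1$ or $\rho$, the element delays lie in $[0,D]$, and the order is unchanged. This is thus an execution. In it, the train leaves within a duration $\tau-\min(D,\eps\tau)=\tau_k$, which proves the claim.

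By the Lipschitz property, $\tau_n\le D/(\eps W)+2nD'/P$. The arrival curve at the root gives
\[
r\tau^*\le\Lambda\lmax\le B+Wr\tau_n\le B+\frac{rD}{\eps}+\frac{2WrnD'}{P},
\]
which is the stated inequality.
\end{proof}

\subsection{Clocks With Timing Jitter}\label{app:eta}
Suppose that the clocks are continuous and strictly increasing, and satisfy only
\[
t-s-\eta\le h_k(t)-h_k(s)\le\rho(t-s)+\eta\qquad(s\le t).
\]
With $\psi(u)=\max(u,\rho u)$, this says that $h_k(t)-h_k(s)\le\psi(t-s)+\eta$ for all $s$ and $t$. Let $\tilde h_k(t)=\inf_s\,(h_k(s)+\psi(t-s))$. Then $h_k-\eta\le\tilde h_k\le h_k$. Since $\psi$ is subadditive, $\tilde h_k$ satisfies~\eqref{eq:clock}.

For $k\ge1$, assign to an event of $\Reg_k$ at time $t$ the virtual time $\tilde h_k^{-1}(h_k(t))+k\eta$, which lies in $[t+k\eta,\ t+(k+1)\eta]$. Leave the source unchanged. In virtual time, the clocks satisfy~\eqref{eq:clock}, the local timestamps are the same, and the element delays lie in $[0,D+2\eta]$. Propositions~\ref{p:age} and~\ref{p:back} therefore apply with $D+2\eta$ in place of $D$. A true hop delay is at most the virtual one. At a given regulator, a virtual duration exceeds the true one by at most $\eta$. The delay bounds thus hold in true time, with the arrival curve $\gamma_{Wr,\,\lmax+Wr\eta}$.

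\end{document}
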